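# How Equal Must Groups Be? Matching Moments and Minimax Regret in Bandits with Biased Feedback

Claude

*Autonomous unpublished manuscript*

## Abstract

Schumann, Lang, Mattei, and Dickerson study contextual bandits in which the feedback for one group of arms carries an unknown bias. Assuming that the groups have equal average true reward, they state a regret bound of order $T^{2/3}$. We ask how much more equality is needed to improve this rate. We consider two groups of $s$ arms, with bounded contexts drawn independently from one common distribution, whose true rewards agree in their first $k$ moments at every context. For $1\le k<s$, nondegenerate contexts, and sufficiently long horizons, the minimax regret is of order
$$\min\Big\{1,\frac{\ln(1+s-k)}{k}\Big\}^{2/3}\,T^{2/3},$$
with constants independent of $k$, $s$, and $T$. The exponent $2/3$ therefore cannot be improved even when $s-1$ moments agree. When $s$ moments agree, the groups are identical up to an unknown relabeling, and an efficient algorithm has regret $\tilde O(d\sqrt{sT})$ in dimension $d$. This last result fails if each arm may have its own context distribution.

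> *All animals are equal, but some animals are more equal than others.*
> George Orwell

## 1 Introduction

A system that learns from human evaluations inherits the prejudices of its evaluators. Data alone cannot expose them, since a low mark may reflect either a weak candidate or a hostile judge. Some assumption must link the groups being compared. A common one is that the groups are in truth equal [5]. This assumption comes in many strengths, from equal means up to equal distributions.

Schumann et al. [15] brought the weakest of these to the contextual multi-armed bandit (CMAB). In their model, rewards from a sensitive group are shifted by an unknown linear function of the context, while regret is measured on the unshifted rewards. With $n$ arms and equal group averages, they state a bound whose leading term is $\sqrt{dn\ln(2nT/\delta)/l}\;T^{2/3}$. Here $l$ is an eigenvalue parameter and $\delta$ is a confidence parameter. Unbiased feedback would allow regret of order $\sqrt T$. We show that the exponent $2/3$ is necessary, and we measure how much each further matching moment helps.

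**Running Example.** Each week, a foundation receives one application from each of $s$ universities in each of two regions, and funds one of them. The universities are the arms, and an applicant's features are the context. Funded projects are scored by reviewers who are prejudiced against one region. If the regions are equally good on average, the foundation can measure the prejudice, but only by funding applicants from weak universities. Suppose it also believes that the regions have equal variance, equal skewness, and so on. Can it then learn the prejudice from the applicants it would have funded anyway?

**Contributions.** Consider two groups of $s$ arms with a common context distribution. For $1\le k<s$, put
$$\kappa=\min\{1,\ \ln(1+s-k)/k\}.$$

- With $k<s$ matching moments, every policy has worst-case regret $\Omega(\kappa^{2/3}T^{2/3})$ at long horizons (Theorem 1).
- For nondegenerate contexts and long horizons, this bound is attained up to a factor that depends only on the eigenvalue bound (Theorem 2).
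- With $s$ matching moments, an efficient algorithm has regret $\tilde O(d\sqrt{sT})$ at every horizon, without an eigenvalue assumption. The dependence on $s$ and $T$ is optimal up to logarithms for $T\ge s$ (Theorem 3).

If the arms may have different context distributions, even identical groups force regret $\Omega(T^{2/3})$ (Proposition 4).

## 2 Related Work

The closest later work on biased feedback is by Gaucher, Carpentier, and Giraud [7]. They study a linear bandit with fixed actions and a scalar group bias, which is identified through the geometry of the action set. They prove upper and lower bounds of order $T^{2/3}$ that agree, up to a factor $(\ln T)^{1/3}$, on suitably chosen action sets. Their problem is an instance of linear partial monitoring [12], where this exponent arises because good actions can be compared only by playing bad ones. Huh, Bae, and Lee [10] use the same mechanism for lower bounds under counterfactual fairness. Our testing argument is also of this standard kind. The new difficulty is that moment constraints are nonlinear for $k\ge2$, and we must find the worst-case price of information under them.

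Kleinberg and Raghavan [13] study one-shot selection from identically distributed groups under bias. Kearns, Roth, and Wu [11] compare candidates through their ranks within their own groups. Grazzi et al. [8] carry this idea to linear contextual bandits and obtain $\tilde O(\sqrt T)$ regret measured in relative rank, assuming absolutely continuous reward distributions. In their basic model each group is one arm, and the target policy pulls all arms equally often. Our second algorithm also compares ranks. It must, however, handle groups that contain arms which should almost never be pulled.

Anari et al. [2] ask how well the first $k$ power sums of $s$ nonnegative numbers determine the largest. For $k>\ln s$, they use Chebyshev polynomials to place the best approximation factor between $1+\Omega((\ln(2s/k)/k)^2)$ and $1+O((\ln s/k)^2)$. A similar Chebyshev scale governs our problem. Their bounds do not yield regret bounds, which require control of both sensitivity to noise and the cost of sampling. Appendix A credits the remaining tools.

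## 3 Preliminaries

There are $n=2s$ arms, split into known groups $P_1$ and $P_2$ of size $s\ge2$. Arm $i$ has an unknown coefficient vector $\beta_i\in\mathbb R^d$, and $P_1$ has an unknown bias $\psi\in\mathbb R^d$. All these vectors have Euclidean norm at most 1. Write
$$\theta_i=\beta_i+\mathbf 1[i\in P_1]\,\psi .$$

In round $t$, the agent sees contexts $x_{1,t},\dots,x_{n,t}$. These are independent across arms and rounds, and have a common unknown distribution $D$ on the unit ball. The agent pulls an arm $a_t$ and observes $y_t=\theta_{a_t}\cdot x_{a_t,t}+\mathcal N(0,1)$, with independent noise.

We use standard confidence bounds. Let $V_{i,t}$ be the identity matrix plus the sum of $xx^\top$ over the contexts at which arm $i$ was pulled before round $t$. Let $\bar\theta_{i,t}$ be the corresponding ridge estimate. Put
$$\omega=2+\sqrt{d\ln(1+T)+2\ln(nT)},\qquad w_{i,t}(x)=\omega\sqrt{x^\top V_{i,t}^{-1}x},\qquad U_{i,t}(x)=\bar\theta_{i,t}\cdot x+w_{i,t}(x).$$
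Apply Theorem 2 and Lemma 11 of Abbasi-Yadkori, Pál, and Szepesvári [1] to each arm. Under any policy, with probability at least $1-1/T$, every $t\le T$ satisfies
$$0\le U_{i,t}(x)-\theta_i\cdot x\le 2w_{i,t}(x)\quad\text{for all } i,x. \tag{1}$$
Moreover, it always holds that
$$\sum_{t\le T}w_{a_t,t}(x_{a_t,t})^2\le 2\omega^2nd\ln(1+T). \tag{2}$$

### 3.1 Regret with Matching Moments

The expected true regret is
$$R^*(T)=\mathbb E\sum_{t=1}^T\Big(\max_i\beta_i\cdot x_{i,t}-\beta_{a_t}\cdot x_{a_t,t}\Big).$$

Call a vector $\mu\in\mathbb R^n$ **$k$-equal** if
$$\sum_{i\in P_1}\mu_i^j=\sum_{i\in P_2}\mu_i^j\qquad\text{for } j=1,\dots,k.$$
Call an instance $k$-equal if $(\beta_i\cdot x)_i$ is $k$-equal for every $x\in\mathbb R^d$. The case $k=1$ is the assumption of [15], read as holding at every context, as their bias correction requires.

Applying one affine map to all coordinates preserves $k$-equality. By Newton's identities, we also have the following.

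> **(S)** A symmetric polynomial of degree at most $k$ in $s$ variables takes the same value on the two halves of a $k$-equal vector.

In an $s$-equal instance, the two groups therefore have the same sorted list of true rewards at each $x$. Since $\mathbb R^d$ is not a finite union of proper subspaces, their coefficient vectors then agree up to a relabeling. The agent does not know this relabeling.

Fix $0<\lambda\le1/(4d)$. Let $\mathcal R_k(T)$ be the minimax value of $R^*(T)$ over $k$-equal instances with $\mathbb E_D[xx^\top]\succeq\lambda I$. Policies may depend on $k,s,d,\lambda$, and $T$. For $k<s$, write $r=s-k$, so that $\kappa=\min\{1,\ln(1+r)/k\}$.

## 4 Contextual Bandits with Equal Groups

This section gives the algorithms and the theorems, with proof sketches. Appendix B contains the complete proofs.

### 4.1 Fewer than $s$ Moments

**Theorem 1.** *Let $1\le k<s$. For all $T$ sufficiently large in terms of $k$ and $s$,*
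$$\mathcal R_k(T)\ge\tfrac1{162}\,\kappa^{2/3}T^{2/3}.$$
*This holds even if the agent knows $D$.*

*Proof Sketch.* Give each group a leading arm, ahead of all its other arms by a gap of at least a constant times $\kappa^2$. We place the other arms at Chebyshev nodes, with suitable multiplicities. A move of the leader by $\varepsilon$ can then be offset, in all $k$ moments, by moves of size $O(\varepsilon)$ in the other arms. A change in the bias hides the leader's move. The agent must either pay about $\kappa^2/\varepsilon^2$ to detect the change, or pay about $\varepsilon T$ for ignoring it. ∎

For the upper bound, we replace the two group averages by weighted averages that favor good arms. These weighted averages must still respond equally, to first order, to any change that respects $k$-equality.

**Lemma 1.** *Let $1\le k<s$. There is a constant $B=B(k,s)$ and a Borel map that assigns weights $c_i\ge0$ to each $k$-equal $\hat\mu\in[-1,1]^n$. The weights sum to 1 on each group and satisfy:*

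1. *$\sum_{i\in P_j}c_i(\max_l\hat\mu_l-\hat\mu_i)\le256\kappa^2$ for $j=1,2$.*
2. *For every $k$-equal $\mu\in[-1,1]^n$,*
$$\Big|\sum_{i\in P_1}c_i(\mu_i-\hat\mu_i)-\sum_{i\in P_2}c_i(\mu_i-\hat\mu_i)\Big|\le B\|\mu-\hat\mu\|_\infty^2 .$$

Algorithm 1 samples arms according to these weights. It does so only in rounds where all contexts are close together, so that part 1 controls the cost. Fix a partition of the unit ball into $K$ Borel cells of diameter at most $\kappa^2$. Put
$$p_0=\frac{\lambda}{8K},\qquad N=\frac n{25}\Big(\frac{T}{\lambda\kappa^2}\Big)^{2/3},\qquad T'=\lceil T^{3/4}\rceil .$$
Let $\sigma_i=1$ on $P_1$ and $\sigma_i=-1$ on $P_2$.

**Algorithm 1: MomentCalibrate**

1. *Pilot.*
   - Pull each arm $\lceil\sqrt T\rceil$ times, regardless of the contexts. From these pulls, compute least squares estimates $\tilde\theta_i$ and the frequency $\hat p_Q$ of each cell $Q$.
   - Among the $k$-equal $(\hat\beta,\hat\psi)$ that obey the norm bounds, choose one minimizing $\max_i\|\hat\theta_i-\tilde\theta_i\|$, where $\hat\theta_i=\hat\beta_i+\mathbf 1[i\in P_1]\hat\psi$.
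   - Let $c(x)$ denote the weights of Lemma 1 for $(\hat\beta_i\cdot x)_i$.
2. *Calibration.* In each of the next $T'$ rounds:
   - Draw an arm $J$ uniformly and put $x=x_{J,t}$.
   - If all $n$ contexts lie in one cell $Q$ with $\hat p_Q\ge p_0$, declare the round a *trial* with probability $(N/T')\,\hat p_Q^{\,1-n}$.
   - In a trial, *probe* with probability $c_J(x)$: pull $J$ and record $Y=n\sigma_J(y_t-\hat\theta_J\cdot x)$.
   - If there is no probe, record $Y=0$ and pull $\arg\max_i\hat\beta_i\cdot x_{i,t}$.
3. *Correction.* Let $G=\sum_{\text{trials}}xx^\top$. If $G\succeq(\lambda N/4)I$, put $\tilde\psi=\hat\psi+G^{-1}\sum_{\text{trials}}Yx$. Otherwise put $\tilde\psi=\hat\psi$.
4. *Exploitation.* In the remaining rounds, pull $\arg\max_i\big(U_{i,t}(x_{i,t})-\mathbf 1[i\in P_1]\,\tilde\psi\cdot x_{i,t}\big)$.

**Theorem 2.** *Let $1\le k<s$, and let $T$ be sufficiently large in terms of $k,s,d,\lambda$. On every $k$-equal instance with $\mathbb E_D[xx^\top]\succeq\lambda I$, MomentCalibrate has*
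$$R^*(T)\le150\,(\kappa/\lambda)^{2/3}\,T^{2/3}.$$

*Proof Sketch.* There are about $N/n$ probes, and by part 1 of Lemma 1 they cost $O(\kappa^2)$ each on average. By part 2, they estimate $\psi$ to accuracy $O(\lambda^{-1}\sqrt{n/N})$, plus a term quadratic in the pilot error. The choice of $N$ balances the cost of probing against the cost of this error. ∎

### 4.2 All $s$ Moments

Now let the groups be identical. The agent cannot simply ignore $P_1$, because the best context of a round may appear there. Nor can it afford to learn every arm accurately.

Algorithm 2 computes an index $\hat u_i(x)$ by evaluating *all* arms at the same context $x$ and pairing the two groups by rank. We omit the subscript $t$.

**Algorithm 2: RankMatchedInterval**

In each round, define the indices at a context $x$ as follows.

1. Order $P_1$ as $i_1,\dots,i_s$ and $P_2$ as $j_1,\dots,j_s$, so that $A_q=U_{i_q}(x)$ and $B_q=U_{j_q}(x)$ are nonincreasing in $q$. Break ties by label.
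2. Put
$$C_q=\min_{1\le p\le q}\ \frac1p\sum_{l\le p}\big(B_l-A_l+2w_{i_l}(x)\big).$$
3. Put $\hat u_{i_q}(x)=\hat u_{j_q}(x)=\max\{A_q+C_q,\ B_q\}$.

Pull $\arg\max_i\hat u_i(x_{i,t})$, breaking ties uniformly at random.

A round takes time polynomial in $n$ and $d$. The correction $C_q$ is an optimistic estimate of $-\psi\cdot x$ that uses only arms of rank $q$ or better. In the running example, a university's scores are corrected using only universities that look at least as good for the applicant at hand.

**Theorem 3.** *On every $s$-equal instance, for every $D$ and every $T\ge2$, RankMatchedInterval has*
$$R^*(T)\le4+23\,\omega\sqrt{ndT}\,\ln(1+T)=\tilde O(d\sqrt{sT}).$$
*Conversely, $\mathcal R_s(T)\ge\frac1{27}\sqrt{(s-1)T}$ for $T\ge s$.*

*Proof Sketch.* The indices are optimistic. By Hardy's inequality, the squared index errors of the top $q$ pairs are bounded by a constant times the squared confidence widths of those same pairs. All arms share one context distribution, so each of these arms also receives the context in question. A comparison of winning probabilities then lets us charge the errors to the widths of pulled arms, and (2) finishes the proof. ∎

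The upper bound is within a factor $O(\sqrt{\ln T})$ of the usual guarantee that (1) and (2) give for unbiased feedback. The common context distribution cannot simply be dropped.

**Proposition 4.** *Suppose that each arm may have its own context distribution. Let $d=1$, $s\ge2$, and $T\ge8$. Then every policy has $R^*(T)\ge T^{2/3}/64$ on some $s$-equal instance.*

## 5 General Discussion & Ethical Implications

For fixed $d$ and $\lambda$ and long horizons, Theorems 1–3 give the following rates.

| Matching moments | Order of $\mathcal R_k(T)$ |
|---|---|
| $1\le k\le\ln s$ | $T^{2/3}$ |
| $\ln s\le k\le s-\sqrt s$ | $(\ln s/k)^{2/3}\,T^{2/3}$ |
| $k=s-1$ | $s^{-2/3}\,T^{2/3}$ |
| $k\ge s$ | $\sqrt{sT}$, up to logarithms |

The lower bound at $k=1$ applies directly to the model of [15], so no algorithm improves their exponent. In our setting, the factor $\sqrt{n\ln(2nT/\delta)}$ in their leading term can be removed. Adding equal variances, or any fixed number of further moments, gains at most a constant factor in large groups. The exponent changes only at the last moment.

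These results describe what an assumption buys, and they do not argue that it is true. Equality of means cannot be checked from biased feedback, so it remains a normative choice. Given equal means, equality of higher moments can in principle be checked, because the bias leaves central moments unchanged. Such a check requires pulling the weak arms that our algorithms try to avoid. If the assumed equality is false, our guarantees do not apply, and a real difference between groups may be treated as bias.

## 6 Conclusion & Future Research

For two groups of equal size with a common, nondegenerate context distribution, we found how the long-horizon minimax regret depends on the number of matching moments. Square-root regret, up to logarithms, is attainable exactly when the moments force the groups to be identical.

Several questions remain. Theorem 2 concerns statistical limits: its pilot step solves a nonconvex problem, and the horizon that our proof requires is at least exponential in $s$. We have not determined the regret at shorter horizons for $k<s$, or the best dependence on $d$ and $\lambda$. Unequal group sizes, more than two groups, and unknown $k$ are also left open.

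## A Additional Related Research

**Testing and estimation.** Lemma 2 is the usual two-point argument for hard partial monitoring games [3, 7]. Algorithm 1 follows the classical one-step method, in which a pilot estimate is corrected by a linearized estimating equation.

**Polynomials.** Case 1 of Lemma 1 uses a power of the Fejér kernel, as in Jackson's approximation theorem. The potential in Lemma 4 is borrowed from the barrier method [4]. Lemma 5 is a known property of Gårding's cones [6], and we include its short proof.

**Inequalities.** We use two results from [9]. Newton's inequalities imply that the elementary symmetric polynomials of any real vector satisfy $e_{j-1}e_{j+1}\le e_j^2$. Hardy's inequality states that the running averages of a finite sequence have Euclidean norm at most twice that of the sequence.

## B Proofs

### B.1 Lower Bounds

We begin with two lemmas. The *gap* of an arm is the best true mean minus its own true mean.

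**Lemma 2.** *Let $0<\gamma\le1$, and suppose that $\varepsilon=(\gamma/T)^{1/3}\le\gamma/2$. Take two instances with the same context distributions, in which each arm's true and observed mean rewards are almost surely constant. Suppose that two arms, called leaders, satisfy the following.*

- *(a) Each leader has the same observed mean in both instances. The observed mean of any other arm differs by at most $2\varepsilon$ between them.*
- *(b) Every other arm has gap at least $\gamma/8$ in both instances.*
- *(c) The second leader has gap at least $\varepsilon/4$ in the first instance. The first leader has gap at least $\varepsilon/4$ in the second instance.*

*Then every policy has regret at least $\varepsilon T/64=\gamma^{1/3}T^{2/3}/64$ on one of the instances.*

*Proof.* Suppose that both regrets $R_1,R_2$ are below $\varepsilon T/64$. Let $\mathbb P_1,\mathbb P_2$ be the laws of the history. By (b), the expected number of pulls of non-leaders under $\mathbb P_1$ is at most $\varepsilon T/(8\gamma)$. By (a) and the chain rule for relative entropy,
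$$\mathrm{KL}(\mathbb P_1,\mathbb P_2)\le\frac{(2\varepsilon)^2}{2}\cdot\frac{\varepsilon T}{8\gamma}=\frac14 .$$
Let $E$ be the event that the first leader is pulled at least $T/2$ times. The Bretagnolle–Huber inequality [14, Theorem 14.2] states that $\mathbb P_1(E^c)+\mathbb P_2(E)\ge\frac12e^{-\mathrm{KL}(\mathbb P_1,\mathbb P_2)}$. Since $\gamma/8\ge\varepsilon/4$,
$$R_1+R_2\ge\frac{\varepsilon T}{8}\big(\mathbb P_1(E^c)+\mathbb P_2(E)\big)\ge\frac{\varepsilon T}{16}e^{-1/4}>\frac{\varepsilon T}{32}.$$
This is a contradiction. ∎

**Lemma 3.** *Let $1\le k<s$ and $\gamma=\kappa^2/16$. There are points $z_1,\dots,z_k\in[\gamma,1]$, positive integers $m_j$ with sum $s-1$, and functions $z_j(u)$ defined near $u=0$, such that $|z_j(u)-z_j|\le3|u|$ and*
$$u^l+\sum_jm_jz_j(u)^l=\sum_jm_jz_j^l\qquad\text{for } l=1,\dots,k. \tag{3}$$

*Proof.* We first choose distinct nodes whose Lagrange basis polynomials $\ell_j$ satisfy
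$$\sum_j|\ell_j(0)|\le2r. \tag{4}$$
For $k=1$, take $z_1=1$, so that $\ell_1=1$.

For $k\ge2$, let $\mathsf T_{k-1}$ be the Chebyshev polynomial of degree $k-1$, and put $F(z)=\mathsf T_{k-1}\big(\frac{1+\gamma-2z}{1-\gamma}\big)$. Let $z_1<\dots<z_k$ be the points of $[\gamma,1]$ at which $|F|=1$. Both $F(z_j)$ and $\ell_j(0)$ have sign $(-1)^{j-1}$. Interpolating $F$ at these nodes gives
$$\sum_j|\ell_j(0)|=F(0)\le\Big(\frac{1+\sqrt\gamma}{1-\sqrt\gamma}\Big)^{k-1}\le e^{4k\sqrt\gamma}=e^{k\kappa}\le1+r\le2r .$$
Here we used $\mathsf T_m(y)\le(y+\sqrt{y^2-1})^m$ for $y\ge1$, and $\sqrt\gamma\le1/4$.

By (4), $\sum_j\lceil|\ell_j(0)|/2\rceil<k+r=s$. We can therefore choose positive integers $m_j\ge|\ell_j(0)|/2$ with sum $s-1$.

At $u=0$, the Jacobian of (3) in the unknowns $z_j(u)$ is $(l\,m_jz_j^{l-1})_{l,j}$. This is a Vandermonde matrix with rescaled rows and columns, so it is nonsingular. The implicit function theorem gives smooth solutions with $z_j(0)=z_j$.

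Differentiating (3) at $u=0$ shows that $p(0)+\sum_jm_jz_j'(0)p(z_j)=0$ for every polynomial $p$ of degree below $k$. Taking $p=\ell_j$ gives $|z_j'(0)|=|\ell_j(0)|/m_j\le2$. Hence $|z_j(u)-z_j|\le3|u|$ for small $|u|$. ∎

**Proof of Theorem 1.** Let $\mathbf e_1,\dots,\mathbf e_d$ be the standard basis. Let $D$ be the law of $(\mathbf e_1+\xi)/2$, where $\xi$ is uniform on $\{\pm\mathbf e_2,\dots,\pm\mathbf e_d\}$, or $\xi=0$ if $d=1$. Then $\mathbb E_D[xx^\top]\succeq I/(4d)$. Any constant mean $\mu\in[-\frac12,\frac12]$ is realized by the vector $2\mu\mathbf e_1$. We realize all true means and the bias in this way.

Take $\gamma$ from Lemma 3 and put $\varepsilon=(\gamma/T)^{1/3}$. Let $T$ be so large that $\varepsilon\le\gamma/6$ and Lemma 3 applies for $|u|\le\varepsilon$. For $u=\pm\varepsilon$, define an instance as follows.

- $P_1$ has a leader with true mean $-u/4$ and, for each $j$, $m_j$ arms with true mean $-z_j(u)/4$. Its bias is $u/4$.
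- $P_2$ has a leader with true mean $0$ and, for each $j$, $m_j$ arms with true mean $-z_j/4$.

Both instances are $k$-equal by (3). Both leaders have observed mean $0$ in both instances. Any other observed mean differs by at most $(2\varepsilon+6\varepsilon)/4=2\varepsilon$. Every non-leader has gap at least $(\gamma-3\varepsilon)/4\ge\gamma/8$. The true means of the leaders differ by $\varepsilon/4$, in opposite directions in the two instances.

Lemma 2 now gives regret at least $(\kappa^2/16)^{1/3}T^{2/3}/64\ge\kappa^{2/3}T^{2/3}/162$. ∎

**Proof of Proposition 4.** Choose one leader in each group. Leaders always receive context $1$, and all other arms receive context $-1$. Let $\varepsilon=T^{-1/3}$ and $u=\pm\varepsilon$.

Give the coefficient $\frac12+\frac u4$ to the leader of $P_1$ and to one non-leader of $P_2$. Give the coefficient $\frac12$ to all other arms, and put $\psi=-u/4$. The groups are then identical up to relabeling.

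Both leaders have observed mean $\frac12$, and their true means differ by $u/4$. The other arms have gaps at least $\frac12$, and their observed means differ by at most $\varepsilon/2$ between the instances. Apply Lemma 2 with $\gamma=1$. ∎

### B.2 Calibration Weights

Lemma 1 rests on two further lemmas.

**Lemma 4.** *Let $0=g_1\le\dots\le g_s$, $\nu>0$, and $1\le r<s$. Suppose that $\sum_i\nu/(g_i+\nu)>2r$. Then the smallest root of the $r$-th derivative of $P(z)=\prod_i(g_i-z)$ is at most $\nu$.*

*Proof.* Let $\rho_1^{(j)}\le\dots\le\rho_{s-j}^{(j)}$ be the roots of $P^{(j)}$, and put $\zeta_j=\rho_1^{(j)}$. By Rolle's theorem they are real, and $0\le\rho_l^{(j)}\le g_{l+j}$. For $0\le j<r$, this gives
$$\sum_{l\ge2}\frac1{\rho_l^{(j)}+\nu}\ge\sum_{i\ge j+2}\frac1{g_i+\nu}>\frac{2r-(j+1)}{\nu}\ge\frac r\nu .$$
If $\zeta_j$ is a multiple root of $P^{(j)}$, then $\zeta_{j+1}=\zeta_j$. Otherwise $\zeta_j<\zeta_{j+1}<\rho_2^{(j)}$, and the logarithmic derivative of $P^{(j)}$ vanishes at $\zeta_{j+1}$. Hence
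$$\frac1{\zeta_{j+1}-\zeta_j}=\sum_{l\ge2}\frac1{\rho_l^{(j)}-\zeta_{j+1}}>\frac r\nu .$$
In both cases $\zeta_{j+1}\le\zeta_j+\nu/r$. Since $\zeta_0=0$, we get $\zeta_r\le\nu$. ∎

**Lemma 5.** *Let $k<s$ and $v\in\mathbb R^s$. If $e_1(v),\dots,e_k(v)>0$, then every partial derivative of $e_k$ is positive at $v$.*

*Proof.* Fix $i$, and let $\bar e_j$ be the $j$-th elementary symmetric polynomial of the other coordinates. Then $\partial_ie_k(v)=\bar e_{k-1}$ and $\bar e_0=1$. Suppose that $\bar e_j\le0$ for some $j\le k-1$, and take the least such $j$.

From $e_j(v)=\bar e_j+v_i\bar e_{j-1}>0$ we get $v_i\bar e_{j-1}>|\bar e_j|$. From $e_{j+1}(v)=\bar e_{j+1}+v_i\bar e_j>0$ we get $\bar e_{j+1}>v_i|\bar e_j|$. Since $\bar e_{j-1}>0$,
$$\bar e_{j-1}\bar e_{j+1}>v_i\bar e_{j-1}|\bar e_j|\ge\bar e_j^2 .$$
This contradicts Newton's inequality. ∎

**Proof of Lemma 1.** Put
$$L=1+\lceil\log_4(1+r)\rceil,\qquad M=\lceil k/L\rceil,\qquad\nu=4/M^2 .$$
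Then $2\le L\le4\ln(1+r)$, so $\nu\le\min\{4,4L^2/k^2\}\le64\kappa^2$.

Let $\hat m=\max_l\hat\mu_l$. The numbers $(\hat m-\hat\mu_i)/2$ form a $k$-equal vector in $[0,1]^n$. Call its halves $g$ and $g'$, where $g$ contains a zero.

We will construct a symmetric polynomial $\Phi$ of degree at most $k$, with coefficients bounded in terms of $k$ and $s$, such that
$$\nabla\Phi(g)\ge0,\quad\nabla\Phi(g')\ge0,\qquad Z:=\sum_i\partial_i\Phi(g)\ge Z_0(k,s)>0,\qquad\sum_ig_i\,\partial_i\Phi(g)\le2\nu Z. \tag{5}$$

*Why (5) suffices.* Use the weights $\nabla\Phi(g)/Z$ and $\nabla\Phi(g')/Z$ on the respective groups. The polynomials $\sum_i\partial_i\Phi(v)$ and $\sum_iv_i\partial_i\Phi(v)$ are symmetric of degree at most $k$. By (S), each takes the same value at $g$ and $g'$. So the weights sum to 1 on both groups, and both sums in part 1 are at most $4\nu\le256\kappa^2$.

For part 2, replace $\hat\mu$ by $\mu$ in the vector $((\hat m-\hat\mu_i)/2)_i$, keeping $\hat m$ fixed. By (S), the value of $\Phi$ changes by the same amount on both halves. By Taylor's theorem on $[-1,1]^s$, the change on $P_j$ is
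$$-\frac Z2\sum_{i\in P_j}c_i(\mu_i-\hat\mu_i)+O_{k,s}\big(\|\mu-\hat\mu\|_\infty^2\big).$$
Subtracting the two expressions and using $Z\ge Z_0$ proves part 2.

*Case 1: $\sum_i\nu/(g_i+\nu)\le2r$.* Let
$$F(z)=\frac{1-\mathsf T_M(1-2z)}{2M^2z},\qquad p(z)=F(z)^L,\qquad\Phi(v)=\sum_i\int_0^{v_i}p(z)\,dz .$$
Here $F$ is a polynomial of degree $M-1$. Since $L(M-1)<k$, the degree of $\Phi$ is at most $k$.

For $z=\sin^2\phi$ we have $F(z)=\sin^2(M\phi)/(M^2\sin^2\phi)$. Hence $F(0)=1$ and $0\le F(z)\le\nu/(4z)$ on $(0,1]$. It follows that both gradients are nonnegative and that $Z=\sum_ip(g_i)\ge1$.

Since $L\ge2$ and $4^L\ge4r$, every $z$ with $\nu\le z\le1$ satisfies
$$z\,p(z)\le4^{-L}\,\frac{\nu^2}{z}\le\frac{\nu}{2r}\cdot\frac{\nu}{z+\nu}.$$
So the terms with $g_i\ge\nu$ contribute at most $\nu$ to $\sum_ig_ip(g_i)$. The other terms contribute at most $\nu Z$. As $Z\ge1$, this proves (5).

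*Case 2: $\sum_i\nu/(g_i+\nu)>2r$.* Let $P(z)=\prod_i(g_i-z)$, and let $\rho_1\le\dots\le\rho_k$ be the roots of $P^{(r)}$. By Lemma 4, $0\le\rho_1\le\nu$. Put
$$z_0=\rho_1-\nu/k,\qquad\Phi(v)=e_k(v-z_0\mathbf 1).$$

For $1\le j\le k$, the polynomial $z\mapsto e_j(g-z\mathbf 1)$ is a nonzero multiple of $P^{(s-j)}$. Since $s-j\ge r$, it has no root below $\rho_1$. It is positive as $z\to-\infty$, so it is positive at $z_0$. By (S), the same holds with $g'$ in place of $g$. Lemma 5 now shows that both gradients are positive.

Let $f(z)=e_k(g-z\mathbf 1)=\binom sk\prod_l(\rho_l-z)$. Then
$$Z=-f'(z_0)=f(z_0)\sum_l\frac1{\rho_l-z_0}\ge\frac{k f(z_0)}{\nu}\ge\Big(\frac\nu k\Big)^{k-1}.$$
Euler's identity for homogeneous polynomials gives $\sum_i(g_i-z_0)\partial_i\Phi(g)=kf(z_0)\le\nu Z$. Since $z_0\le\nu$, this proves (5).

The two cases are Borel conditions, and $\rho_1$ is continuous in $g$. Taking $g$ to be the $P_1$ half whenever that half contains a zero makes the weights a Borel function of $\hat\mu$. ∎

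### B.3 Fewer than $s$ Moments

**Proof of Theorem 2.** In this proof, implicit constants and the meaning of "large $T$" depend only on $k,s,d,\lambda$. Put $\eta=T^{-1/5}$. For large $T$, the first two phases fit within the horizon. The trial probabilities are also at most 1, because $N/T'\to0$.

*Pilot.* This phase costs $O(\sqrt T)$. The contexts of its pulls are independent draws from $D$. By Hoeffding's inequality applied entrywise, each arm's Gram matrix is at least $(\lambda\sqrt T/2)I$, except with probability $e^{-\Omega(\sqrt T)}$. Given such contexts, its least squares error is centered Gaussian with covariance at most $2I/(\lambda\sqrt T)$. Gaussian tails and Hoeffding's inequality then give
$$\|\tilde\theta_i-\theta_i\|\le\eta\ \text{ for all } i,\qquad|\hat p_Q-D(Q)|\le\eta\ \text{ for all } Q,$$
except with probability $e^{-\Omega(T^{1/10})}$. The exceptional event contributes $O(1)$ to the regret. From now on, condition on a pilot outside this event.

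The true parameters are feasible in the pilot's minimization, so $\|\hat\theta_i-\theta_i\|\le2\eta$. In any 1-equal model, the bias is the difference between the two group averages of the $\theta_i$. Hence
$$\|\hat\psi-\psi\|\le4\eta,\qquad\|\hat\beta_i-\beta_i\|\le6\eta. \tag{6}$$

*Law of the trials.* The calibration rounds are independent and identically distributed. For $x$ in a cell $Q$, put $\varphi(x)=(D(Q)/\hat p_Q)^{n-1}$ if $\hat p_Q\ge p_0$, and $\varphi(x)=0$ otherwise. For every arm $i$ and Borel set $A$,
$$\mathbb P(\text{trial},\ J=i,\ x\in A)=\frac{N}{nT'}\int_A\varphi\,dD. \tag{7}$$
In particular, given a trial, $J$ is uniform and independent of $x$.

For large $T$, we have $\frac12\le\varphi\le2$ on the cells with $\hat p_Q\ge p_0$. The other cells have total mass at most $2Kp_0=\lambda/4$. So the expected number of trials is at most $2N$, and $\mathbb EG\succeq(3\lambda N/8)I$. By independence, $\mathbb E\|G-\mathbb EG\|_F^2\le2N$. Chebyshev's inequality therefore gives
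$$\mathbb P\big(G\not\succeq(\lambda N/4)I\big)=O(1/N). \tag{8}$$

*Cost of calibration.* By (6), a round without a probe costs at most $12\eta$. Such rounds cost $O(T^{11/20})$ in total.

In a probe, all contexts are within $\kappa^2$ of $x$. Its cost is thus at most
$$\max_l\hat\beta_l\cdot x-\hat\beta_J\cdot x+\kappa^2+12\eta .$$
The weights $c_i(x)$ sum to 2 over all arms. By (7) and part 1 of Lemma 1, the expected cost of all probes is, for large $T$, at most
$$\frac{2N}{n}\big(512\kappa^2+2\kappa^2+24\eta\big)\le1030\,\kappa^2\,\frac Nn. \tag{9}$$

*Accuracy of the correction.* Let $v=\psi-\hat\psi$. Given a trial with context $x$,
$$\mathbb E[Y\mid x]=\sum_i\sigma_ic_i(x)(\theta_i-\hat\theta_i)\cdot x=v\cdot x+\sum_i\sigma_ic_i(x)(\beta_i-\hat\beta_i)\cdot x=v\cdot x+O(\eta^2).$$
The second equality holds because the weights sum to 1 on $P_1$. The third follows from part 2 of Lemma 1 and (6). Also $\mathbb E[Y^2\mid x]\le2n(1+4\eta^2)$, so $\mathbb E[(Y-v\cdot x)^2\mid x]\le3n$ for large $T$.

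The vector $\Xi=\sum_{\text{trials}}(Y-v\cdot x)x$ is a sum of $T'$ independent terms, one for each calibration round. Its mean has norm $O(N\eta^2)$, and $\mathbb E\|\Xi-\mathbb E\Xi\|^2\le6nN$.

When $G\succeq(\lambda N/4)I$, we have $\tilde\psi-\psi=G^{-1}\Xi$. Otherwise $\|\tilde\psi-\psi\|\le4\eta$. With (8), this gives
$$\mathbb E\|\tilde\psi-\psi\|\le\frac4\lambda\sqrt{\frac{6n}{N}}+O(\eta^2). \tag{10}$$

*Exploitation.* Suppose that (1) holds. Then each arm's corrected index is at least its true mean minus $\|\tilde\psi-\psi\|$. It is at most its true mean plus $2w_{i,t}(x_{i,t})+\|\tilde\psi-\psi\|$. A round therefore costs at most $2w_{a_t,t}(x_{a_t,t})+2\|\tilde\psi-\psi\|$. By (2) and Cauchy–Schwarz, the widths sum to $O(\sqrt T\ln T)$. Averaged over the pilot, failure of (1) contributes at most 2.

Combining this with (9) and (10), we obtain
$$R^*(T)\le1030\,\kappa^2\,\frac Nn+\frac{8T}{\lambda}\sqrt{\frac{6n}{N}}+O(T^{3/5}).$$
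By the choice of $N$, the first two terms sum to $(41.2+40\sqrt6)(\kappa/\lambda)^{2/3}T^{2/3}$. Since $41.2+40\sqrt6<140$, the theorem follows for large $T$. ∎

### B.4 All $s$ Moments

We first prove a deterministic lemma about the indices of Algorithm 2.

**Lemma 6.** *Consider an $s$-equal instance, a round in which (1) holds, and a context $x$. Put $\delta_i(x)=\hat u_i(x)-\beta_i\cdot x$. Then $\delta_i(x)\ge0$ for all $i$. Moreover, every nondecreasing $h:\mathbb R\to[0,\infty)$ satisfies*
$$\sum_ih(\hat u_i(x))\,\delta_i(x)^2\le256\sum_ih(\hat u_i(x))\,w_i(x)^2 .$$

*Proof.* Let $z_1\ge\dots\ge z_s$ be the sorted true rewards at $x$, which are the same in both groups. Put
$$b=\psi\cdot x,\qquad W_q=w_{i_q}(x),\qquad W_q'=w_{j_q}(x),\qquad\alpha_q=A_q-b-z_q,\qquad\alpha_q'=B_q-z_q .$$
Order statistics are monotone, so (1) gives $\alpha_q,\alpha'_q\ge0$.

*Sorted errors.* Fix $q$, and let $\tilde z_1\ge\dots\ge\tilde z_q$ be the sorted true rewards of $i_1,\dots,i_q$. Then $\tilde z_l\le z_l$, so $0\le\alpha_l\le A_l-b-\tilde z_l$.

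Pairing two lists in sorted order leaves the sum of their differences unchanged and minimizes the sum of their squared differences. Hence, for $m=1,2$,
$$\sum_{l\le q}\alpha_l^m\le\sum_{l\le q}(A_l-b-\tilde z_l)^m\le\sum_{l\le q}(A_l-b-\beta_{i_l}\cdot x)^m\le\sum_{l\le q}(2W_l)^m. \tag{11}$$
The same argument bounds $\alpha'$ in terms of $W'$.

*Optimism.* We have $B_l-A_l+2W_l=-b+\alpha_l'-\alpha_l+2W_l$. Put $\bar W_q=\frac1q\sum_{l\le q}(W_l+W_l')$. By (11) with $m=1$, every average in the definition of $C_q$ is at least $-b$, and the last is at most $-b+2\bar W_q$. Thus
$$0\le C_q+b\le2\bar W_q .$$
It follows that $A_q+C_q\ge A_q-b\ge\beta_{i_q}\cdot x$. Also $B_q\ge\beta_{j_q}\cdot x$. So every $\delta_i(x)$ is nonnegative.

*Size of the errors.* The common index of $i_q$ and $j_q$ is at most $z_q+\alpha_q+\alpha_q'+2\bar W_q$. By (1), their true rewards are at least $z_q-2W_q$ and $z_q-2W_q'$ respectively. So $\delta_{i_q}(x)$ and $\delta_{j_q}(x)$ are both at most
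$$\alpha_q+\alpha_q'+2\bar W_q+2(W_q+W_q').$$

Fix $q$ and put $\Lambda^2=\sum_{l\le q}(W_l^2+W_l'^2)$. Take Euclidean norms over the first $q$ coordinates.

- By (11) with $m=2$, $\|\alpha+\alpha'\|\le2\sqrt2\,\Lambda$.
- By Hardy's inequality, $\|2\bar W\|\le4\sqrt2\,\Lambda$.
- Directly, $\|2(W+W')\|\le2\sqrt2\,\Lambda$.

The triangle inequality gives
$$\sum_{l\le q}\big(\delta_{i_l}(x)^2+\delta_{j_l}(x)^2\big)\le2(8\sqrt2\,\Lambda)^2=256\sum_{l\le q}(W_l^2+W_l'^2). \tag{12}$$

The sequences $A_q$, $B_q$, and $C_q$ are nonincreasing. Hence so is $h_q=h(\hat u_{i_q}(x))$. Put $h_{s+1}=0$, multiply (12) by $h_q-h_{q+1}\ge0$, and sum over $q$. ∎

**Proof of Theorem 3.** Fix a round $t$, and condition on a past for which (1) holds at time $t$. The functions $\hat u_i$, $\delta_i$, and $w_i$ are then fixed. Write $x_i=x_{i,t}$ and $a=a_t$.

Implement the tie-breaking with independent uniform variables $\tau_i\in[0,1]$. The scores $S_i=(\hat u_i(x_i),\tau_i)$ are independent, and arm $a$ has the largest score in lexicographic order. Let $H$ be the distribution function of $\max_lS_l$ in this order. We need two facts about $H$.

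First, $H(S_a)$ is uniform on $[0,1]$. Indeed, $\mathbb E[H(S_a)^m]$ is the probability that the first of $m+1$ independent copies of $S_a$ is the largest. Ties have probability zero, so this equals $1/(m+1)$. These are the moments of the uniform law.

Second, arm $i$ wins as soon as it beats the other $n-1$ scores, whose maximum is at most the maximum of all $n$. By independence,
$$\mathbb P(a=i\mid x_i,\tau_i)\ge H(S_i). \tag{13}$$

The function $h(v)=\int_0^1H(v,\tau)\,d\tau$ is nondecreasing. All contexts have the law $D$, so Lemma 6 and (13) give
$$\begin{aligned}
\mathbb E\big[H(S_a)\delta_a(x_a)^2\big]&\le\sum_i\mathbb E\big[H(S_i)\delta_i(x_i)^2\big]=\mathbb E_{x\sim D}\sum_ih(\hat u_i(x))\,\delta_i(x)^2\\
&\le256\,\mathbb E_{x\sim D}\sum_ih(\hat u_i(x))\,w_i(x)^2=256\sum_i\mathbb E\big[H(S_i)w_i(x_i)^2\big]\\
&\le256\,\mathbb E\big[w_a(x_a)^2\big].
\end{aligned}$$

By optimism, the regret of the round is at most $\delta_a(x_a)$. It is also at most 2. Split on whether $H(S_a)\le1/T$, and apply Cauchy–Schwarz. The expected regret of the round is at most
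$$\frac2T+\Big(\mathbb E\,\frac{\mathbf 1[H(S_a)>1/T]}{H(S_a)}\Big)^{1/2}\Big(\mathbb E\big[H(S_a)\delta_a(x_a)^2\big]\Big)^{1/2}\le\frac2T+16\sqrt{\ln T\cdot\mathbb E\big[w_a(x_a)^2\big]}.$$

Now average over the past and sum over $t$. Failure of (1) contributes at most 2 in total. Jensen's inequality, Cauchy–Schwarz, and (2) yield
$$R^*(T)\le4+16\sqrt{T\ln T\cdot2\omega^2nd\ln(1+T)}\le4+23\,\omega\sqrt{ndT}\,\ln(1+T).$$

For the converse, we use [14, Theorem 15.2]. For $T\ge s-1$, every policy has regret at least $\frac1{27}\sqrt{(s-1)T}$ on some $s$-armed bandit with unit-variance Gaussian rewards and means in $[0,1]$.

Subtract $\frac12$ from these means, place one copy of each arm in each group, and put $\psi=0$. Realize the means as in the proof of Theorem 1. The resulting instance is $s$-equal. Any policy for it can be simulated on the $s$-armed bandit with the same regret, so the lower bound transfers. ∎
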